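# A Trichotomy of Checking Test Complexity for Almost All Cographs with Respect to Hereditary Alternatives

Claude

*Autonomous unpublished manuscript*

***Abstract*—A checking test for a cograph G is a set of vertex pairs whose adjacencies distinguish G from every permitted alternative. Zubkov, Chistikov and Voronenko showed that almost all cographs on n labelled vertices have tests of length $O(n\log n)$ when the alternatives are cographs. We determine how far the class of alternatives can be enlarged. For every fixed hereditary class containing all cographs, the shortest test for a uniformly random labelled cograph has, in probability, one of three orders: $n$, $n^{3/2}$ or $n^2$. Four explicit graph classes decide which case occurs. In both superlinear cases we prove asymptotically matching lower and upper bounds and find the limit distribution. Bull-free alternatives give order $n$, alternatives with no induced $P_5$ or $\overline{P_5}$ give order $n^{3/2}$, and permutation graphs force all pairs to be tested.**

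***Keywords*—cograph, checking test, lower bound, hereditary class, teaching, random tree.**

## I. Introduction

In a checking problem one is handed a description of an object and must confirm, by inspecting a small part of a hidden object, that the two coincide. This is possible only under a promise that the hidden object belongs to a known class of *alternatives*. A bound on the cost of checking can thus be strengthened by lowering the cost or by weakening the promise. We study both directions for cographs, the graphs with no induced path $P_4$ on four vertices.

Throughout the paper, $\mathcal D$ is a fixed class of graphs that contains all cographs and is *hereditary*, that is, closed under isomorphism and taking induced subgraphs. Let $G$ be a cograph on a set $X$ of $n$ vertices. A set $F$ of vertex pairs is a *$\mathcal D$-test* for $G$ if every other graph from $\mathcal D$ on $X$ differs from $G$ on some pair in $F$. We write $\nu_{\mathcal D}(G)$ for the smallest size, or *length*, of such a test.

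Zubkov, Chistikov and Voronenko [15] proved that almost all cographs satisfy $\nu_{\mathcal D}(G)\le 4n\log_2 n\cdot(1+o(1))$ when $\mathcal D$ consists of cographs only. Their corollary on read-once Boolean functions remains valid when the alternatives come from a wider basis than the target. This suggests asking which wider classes of alternatives the theorem on cographs tolerates.

The answer involves four hereditary classes, each containing all cographs.

- $\mathcal A_0$ consists of cographs and of graphs obtained from a cograph by adding one edge.
- $\mathcal B_0\subseteq\mathcal A_0$ is defined in the same way, but the added edge $\{u,v\}$ must satisfy $N(u)\subseteq N(v)$ in the original cograph. Here $N(\cdot)$ denotes the neighbourhood.
- $\mathcal A_1$ and $\mathcal B_1$ consist of the complements of the graphs in $\mathcal A_0$ and $\mathcal B_0$, respectively.

Let $G_n$ be a uniformly random cograph on $n$ labelled vertices. Put $\rho=2\ln2-1$, and let $\mathbf e$ be the standard Brownian excursion on $[0,1]$. We write $O_p$ and $o_p$ for bounds in probability.

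*Theorem 1:* Let $\mathcal D$ be a hereditary class containing all cographs.

(a) If $\mathcal D$ contains neither $\mathcal B_0$ nor $\mathcal B_1$, then
$$n-1\le\nu_{\mathcal D}(G_n)=O_p(n).$$

(b) If $\mathcal D$ contains $\mathcal B_0$ or $\mathcal B_1$, but neither $\mathcal A_0$ nor $\mathcal A_1$, then
$$\frac{\nu_{\mathcal D}(G_n)}{n^{3/2}}\ \longrightarrow\ \kappa_{\mathcal D}\sqrt{2/\rho}\int_0^1\mathbf e(t)\,dt$$
in distribution, where the constant $\kappa_{\mathcal D}\in(0,\infty)$ is given by (5) below.

(c) If $\mathcal D$ contains exactly one of $\mathcal A_0$ and $\mathcal A_1$, then $\nu_{\mathcal D}(G_n)/\binom n2$ converges in distribution to the edge density of the Brownian cographon, which almost surely lies in $(0,1)$. If $\mathcal D$ contains both, then $\nu_{\mathcal D}(G)=\binom n2$ for every cograph $G$.

The bound of [15] therefore extends to $\mathcal D$ precisely in case (a). In the other cases it fails for almost all cographs, by a polynomial factor. No class $\mathcal D$ gives the order $n\log n$, which was conjectured in [15] for cograph alternatives.

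The number of alternatives does not determine the case. There are $2^{\Omega(n^2)}$ bull-free graphs, and they fall under (a). The class $\mathcal A_0\cup\mathcal A_1$ has at most $n^2$ times as many members as the class of cographs, and it forces every pair into the test.

## II. Preliminaries and related results

Every cograph $G$ has a unique *cotree* [5]. This is a rooted tree with leaves $X$ whose internal nodes have at least two children and carry labels 0 and 1, alternating along every path. Two vertices are adjacent iff their lowest common ancestor has label 1. We call this label the label of the pair. To *flip* a pair is to change its adjacency. The set of leaves in the subtree of a node $x$ is denoted by $X_x$.

Write $A*_0B$ for the disjoint union of two graphs and $A*_1B$ for their join. A *step* is a pair $s=(\ell,\Phi)$ of a label $\ell\in\{0,1\}$ and a nonempty cograph $\Phi$. It acts on graphs by $s[A]=\Phi*_\ell A$. A *context* is a possibly empty sequence $\Gamma=(s_1,\dots,s_j)$ of steps with alternating labels, acting by $\Gamma[A]=s_j[\cdots s_1[A]\cdots]$. Its *size* is the total number of vertices in its steps. We use the same symbol for $\Phi$ and its vertex set.

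A non-root node $x$ with parent $w$ defines the step $s_x=(\ell_x,\Phi_x)$, where $\ell_x$ is the label of $w$ and $\Phi_x=G[X_w\setminus X_x]$. This step determines the siblings of $x$: they correspond to the components of $\Phi_x$ if $\ell_x=0$, and to those of its complement otherwise. Consequently, reading the steps from a leaf up to the root gives a bijection between cographs with a distinguished vertex and contexts.

Let $w$ be the lowest common ancestor of leaves $u\ne v$, and let $\ell$ be its label. The *branch* of $u$ in this pair is the path from $u$ up to a child of $w$. The branch of $v$ is defined likewise. We have
$$G=\Gamma_0\bigl[\Gamma_1[u]*_\ell\Gamma_2[v]\bigr],\tag{1}$$
where $\Gamma_1$ and $\Gamma_2$ are read along the branches. The other children of $w$, if any, form the first step of $\Gamma_0$.

Thus every non-cograph in $\mathcal A_\ell$ arises from a graph (1) by flipping $\{u,v\}$. For $\mathcal B_\ell$ one can also require $\Gamma_1$ to be empty. Indeed, for $\ell=0$ the inclusion $N(u)\subseteq N(v)$ holds iff $u$ is a child of $w$, and the case $\ell=1$ follows by complementation.

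We use three known facts about random cographs.

*Enumeration* [2, Section 5]. Let $C(z)$ and $L(z)$ be the exponential generating functions of nonempty cographs and of connected cographs. Then $C=e^L-1=2L-z$. Both series have radius of convergence $\rho$ and are $\Delta$-analytic in the sense of [6, Chapter VI]. Moreover, $L(\rho)=\ln2$, $C(\rho)=1$, and
$$1-C(z)\sim2\sqrt{\rho-z}\quad(z\to\rho),\qquad [z^n]C\sim\sqrt{\rho/\pi}\;\rho^{-n}n^{-3/2}.\tag{2}$$
In particular, $\beta(\Phi)=\rho^{|\Phi|}/|\mathrm{Aut}\,\Phi|$ is a probability distribution on isomorphism classes of nonempty cographs.

*Depths.* Consider a critical Galton–Watson tree whose offspring law $\xi$ has variance $\sigma^2\in(0,\infty)$ and which can have $n$ leaves for all large $n$. Condition it on having $n$ leaves, give its edges length $n^{-1/2}$, and put the uniform measure on its leaves. By [10, Theorem 1], it converges in distribution, in the rooted Gromov–Hausdorff–Prokhorov topology, to the tree coded by $2\mathbf e/(\sigma\sqrt{\xi(0)})$.

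Take $\xi(0)=\rho/\ln2$, $\xi(1)=0$ and $\xi(d)=(\ln2)^{d-1}/d!$ for $d\ge2$. The mean is 1 and $\sigma^2=2\ln2$. An ordered tree with $n$ leaves and no unary nodes gets weight proportional to $\prod_x1/d_x!$, where $d_x$ is the number of children of $x$. Forgetting the order therefore gives the shape of the cotree of $G_n$. Let $\Lambda(G)=\sum_{x\ne\mathrm{root}}|X_x|$ be the sum of the depths of all leaves. The mean distance to the root is continuous in the above topology, so
$$n^{-3/2}\Lambda(G_n)\ \longrightarrow\ \sqrt{2/\rho}\int_0^1\mathbf e(t)\,dt\quad\text{in distribution.}\tag{3}$$

*Edge density.* The graph $G_n$ converges in distribution, as a graphon, to the Brownian cographon [2, Theorem 1.1], [13]. Hence its edge density converges too. The limit has the form $\sum_i a_i\epsilon_i$, where the $a_i$ are infinitely many positive weights with sum 1, determined by $\mathbf e$, and the $\epsilon_i$ are fair bits independent of each other and of $\mathbf e$. So the limit lies in $(0,1)$ almost surely.

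Checking tests are teaching sets in the sense of Goldman and Kearns [7]. Verification of graphs by queries was considered by Reyzin and Srivastava [9]. For cograph alternatives, Voronenko and Chistikov [14] expressed the exact test length through the degrees in the cotree, and the bound of [15] rests on their formula. Wider bases for read-once functions are treated in [4]. We know of no earlier study of tests for cographs with respect to general hereditary alternatives. The classes $\mathcal A_0$ and $\mathcal A_1$ are the edge-apex and edge-add classes of cographs in the terminology of Singh and Sivaraman [11], [12].

Three ideas below are borrowed. We deduce adjacencies one at a time from a forbidden subgraph, as in weak saturation and graph bootstrap percolation [3], [1]. We bound test length from below through disjoint sets of pairs, as in the comparison of block sensitivity with certificate complexity [8]. We count cotrees with marked leaves in the manner of [2].

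## III. A counting argument on cotrees

We single out certain short paths in a cotree, called markers, that contain a copy of every small context. This section shows that a random cotree has markers close to the root and on most branches. Section IV uses them to build forbidden subgraphs around any pair on which an alternative differs from $G$.

Let $U_k$ be the disjoint union of all cographs with at most $k$ vertices, one from each isomorphism class. A *$k$-marker* is an upward path $x_0,x_1,\dots,x_{k+1}$ in the cotree such that $|X_{x_0}|>|U_k|$ and $\Phi_{x_i}\cong U_k$ for $0\le i\le k$. Its *body* is the set $X_{x_{k+1}}\setminus X_{x_0}$, which has $b_k=(k+1)|U_k|$ elements. A path containing no $k$-marker is *$k$-plain*. Such a path cannot have $k+2$ consecutive steps with graphs isomorphic to $U_k$.

A marker lies *above* a leaf $v$ if $v\in X_{x_0}$. Let $\mu_k(v)$ be the number of $k$-markers above $v$. Let $W_k(v)$ be the body of the lowest one, or the empty set if there is none.

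*Lemma 1:* The following statements hold.

(i) Let $x_0,\dots,x_{k+1}$ be a $k$-marker, $Z\subseteq X_{x_0}$, and $\Gamma$ a context of size at most $k$. Then the body contains a set $W$ such that $G[W\cup Z]\cong\Gamma[G[Z]]$, by an isomorphism fixing $Z$ pointwise.

(ii) If $a\in W_k(v)$, then $\mu_k(a)<\mu_k(v)$.

*Proof:* The context $\Gamma$ has at most $k$ steps. If it is nonempty, choose $i\in\{0,1\}$ so that $\ell_{x_i}$ is the label of its first step. Embed the graphs of its successive steps in $\Phi_{x_i},\Phi_{x_{i+1}},\dots$ as induced subgraphs. This proves (i).

For (ii), let $x_0,\dots,x_{k+1}$ be the lowest marker above $v$, with $a\in\Phi_{x_i}$. On the path from $a$ to the root, each node strictly below $x_{i+1}$ has at most $|U_k|$ leaves. So every marker above $a$ starts at $x_{i+1}$ or higher. It is then a marker above $v$, and not the lowest one. ■

A *$(k,r)$-anchor* is a $k$-marker with $|X\setminus X_{x_0}|\le r$.

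*Lemma 2:* For all $k$ and $\varepsilon>0$ there is an $r$ such that, for all large $n$, the cotree of $G_n$ has a $(k,r)$-anchor with probability at least $1-\varepsilon$.

*Proof:* Fix isomorphism classes $\Phi_1,\dots,\Phi_j$ with $m$ vertices in total. Consider the event that they are the graphs of the steps from some node up to the root. This node has depth $j$ and $n-m$ leaves, so it is unique for $n>2m$. For large $n$ the event thus has probability
$$\frac{[z^{n-m}]\,2L(z)}{[z^n]C(z)}\prod_i\frac1{|\mathrm{Aut}\,\Phi_i|}\ \longrightarrow\ \prod_i\beta(\Phi_i).$$
For finitely many distinct sequences of the same length, these events are disjoint when $n$ is large.

Choose $j$ so that $j$ independent samples from $\beta$ contain $k+2$ consecutive copies of $U_k$ with probability greater than $1-\varepsilon$. Then finitely many sequences with such a run already have total probability greater than $1-\varepsilon$. Let $r$ be the largest value of $m$ among them. ■

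We next estimate four quantities. In their definitions $x$ ranges over non-root nodes.

- $N_1(k)$ counts pairs of leaves both of whose branches are $k$-plain.
- $N_2(k,K)$ counts ordered pairs $(u,v)$ of leaves such that the branch of $u$ is $k$-plain and the top node $x$ of the branch of $v$ has $|\Phi_x|>K$.
- $N_3(k)$ counts pairs $(v,x)$ such that $v\in X_x$ and the path from $v$ to $x$ is $k$-plain.
- $N_4(k)$ counts pairs $(M,x)$ such that $M$ is a $k$-marker in the subtree of $x$.

Note that $N_2(k,0)$ bounds the number of pairs with at least one $k$-plain branch.

*Lemma 3:* For fixed $k$ and $K$, the random cograph $G_n$ satisfies
$$\mathbb E N_1(k)=O(n),\qquad \mathbb E N_2(k,K)\le(\eta_{k,K}+o(1))\,n^{3/2},$$
$$\mathbb E N_3(k)=O(n),\qquad \mathbb E N_4(k)\le(\gamma\rho^{\,b_k}+o(1))\,n^{3/2}.$$
Here $\gamma$ is an absolute constant, the $\eta_{k,K}$ are finite, and $\eta_{k,K}\to0$ as $K\to\infty$ for each $k$.

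*Proof:* Suppose that the generating function of cographs with one marked configuration is dominated coefficientwise by $B(z)/(1-C(z))^j$. Suppose also that $j\in\{1,2\}$ and that $B$ is $\Delta$-analytic with a finite positive limit at $\rho$. By (2) and the transfer theorem [6, Chapter VI], the expected number of configurations is at most
$$(\gamma_jB(\rho)+o(1))\,n^{(j+1)/2},\tag{4}$$
where $\gamma_1$ and $\gamma_2$ are absolute constants.

Contexts with a prescribed first or last label, together with the empty context, have generating function $1/(1-C)$. Put $g(z)=z^{|U_k|}/|\mathrm{Aut}\,U_k|$ and $p=k+2$. Cut a $k$-plain path into groups of $p$ steps and a shorter remainder. No group consists of copies of $U_k$ only, so the generating function of the corresponding contexts is dominated by
$$J=\frac{1+C+\dots+C^{p-1}}{1-(C^p-g^p)}.$$
The series $C^p-g^p$ has nonnegative coefficients and is less than 1 at $\rho$. Hence the denominator has no zeros in $|z|\le\rho$, and $J$ is $\Delta$-analytic with a finite limit at $\rho$.

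A cograph with two marked leaves is specified by their label, the leaves themselves, their branches, the possibly empty cograph formed by the other children of their lowest common ancestor, and the context above that ancestor. Let $B_K$ be the series $zJ(1+C)$ with its terms of degree at most $K$ removed. The generating functions for $N_1$ and $N_2$ are dominated by
$$\frac{2z^2J^2(1+C)}{1-C}\qquad\text{and}\qquad\frac{2zB_K}{(1-C)^2}.$$
For $N_3$, cut the path from $v$ to the root at $x$. For $N_4$, specify the subtree at the bottom of $M$, the steps of $M$, the context from the top of $M$ to $x$, and the context above $x$. The resulting bounds are
$$\frac{2zJ}{1-C}\qquad\text{and}\qquad\frac{2Lg^{k+1}}{(1-C)^2}.$$
Now apply (4), noting that $B_K(\rho)\to0$ as $K\to\infty$ and that $g(\rho)^{k+1}\le\rho^{b_k}$. ■

*Lemma 4:* Let $f(\ell,\Phi)\in[0,K]$ depend only on $\ell$ and the isomorphism class of $\Phi$. Put $\bar f=\frac12\sum_{\ell,\Phi}f(\ell,\Phi)\beta(\Phi)$. Then, in the cotree of $G_n$,
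$$\sum_{x\ne\mathrm{root}}|X_x|\,f(s_x)=\bar f\,\Lambda(G_n)+o_p(n^{3/2}).$$

*Proof:* The left side equals $\sum_vS(v)$, where $S(v)$ is the sum of $f$ over the steps from the leaf $v$ to the root. Call a leaf of depth $j$ *exceptional* if $|S(v)-\bar fj|>K+j^{3/4}$.

Fix the label of the first step and draw $j$ graphs independently from $\beta$. The expected sum of $f$ is within $K$ of $\bar fj$. By Hoeffding's inequality, the sum is exceptional with probability at most $2\exp(-2\sqrt j/K^2)$. Therefore the generating function of cographs with a marked exceptional leaf of depth $j$ has value at most $4\rho\exp(-2\sqrt j/K^2)$ at $\rho$. Its $n$th coefficient is at most $\rho^{-n}$ times this value. By (2), the expected number of exceptional leaves of depth at least $n^{1/4}$ is at most
$$O(n^{3/2})\sum_{j\ge n^{1/4}}\exp(-2\sqrt j/K^2)=o(1).$$
If there are no such leaves, then
$$\Bigl|\sum_vS(v)-\bar f\Lambda\Bigr|\le Kn^{5/4}+Kn+n^{-1/16}\Lambda,$$
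which is $o_p(n^{3/2})$ by (3). ■

## IV. Lower and upper bounds on checking test complexity

Suppose that the cotree of $G$ has a $(k,r)$-anchor with bottom node $x_0$, and put $R_k=X\setminus X_{x_0}$. The *seed* $F_k$ consists of all pairs meeting $R_k$ and, for each leaf $v$, all pairs inside $\{v\}\cup W_k(v)$. Clearly,
$$|F_k|\le\bigl(r+(b_k+1)^2\bigr)\,n.$$
Given an alternative $H$, we call a pair *wrong* if $G$ and $H$ differ on it.

*Lemma 5:* Let the cotree of $G$ have a $(k,r)$-anchor.

(i) Let $I\subseteq\{0,1\}$. Suppose that for each $\ell\in I$ there is a graph $Q_\ell\in\mathcal A_\ell\setminus\mathcal D$ with at most $k$ vertices. Then $F_k$, the pairs with at least one $k$-plain branch, and the pairs with label outside $I$ together form a $\mathcal D$-test.

(ii) Suppose that for both values of $\ell$ there is a graph $Q_\ell\in\mathcal B_\ell\setminus\mathcal D$ with at most $k$ vertices. Then $F_k$ and the pairs with two $k$-plain branches together form a $\mathcal D$-test.

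*Proof:* Assume that some $H\in\mathcal D$ has wrong pairs, none of them in the proposed test. Choose a wrong pair $\{u,v\}$ minimizing $\mu_k(u)+\mu_k(v)$, and let $\ell$ be its label. Since $u,v\notin R_k$, their lowest common ancestor lies in the subtree of the bottom node of the anchor.

In case (i), we have $\ell\in I$, and both branches contain markers. In particular, they contain the lowest markers above $u$ and above $v$. The graph $Q_\ell$ is not a cograph, so it arises by flipping the distinguished pair in a graph of the form (1). The three contexts of that graph have size at most $k$. Lemma 1(i) gives sets $Y_1\subseteq W_k(u)$, $Y_2\subseteq W_k(v)$ and $Y_0\subseteq R_k$ such that
$$G[Y]\cong\Gamma_0\bigl[\Gamma_1[u]*_\ell\Gamma_2[v]\bigr],\qquad Y=\{u,v\}\cup Y_0\cup Y_1\cup Y_2.$$

We claim that $\{u,v\}$ is the only wrong pair in $Y$. The pairs meeting $Y_0$, those inside $\{u\}\cup Y_1$, and those inside $\{v\}\cup Y_2$ belong to the seed. Any remaining pair $\{a,b\}\ne\{u,v\}$ has $a\in\{u\}\cup Y_1$ and $b\in\{v\}\cup Y_2$. By Lemma 1(ii),
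$$\mu_k(a)+\mu_k(b)<\mu_k(u)+\mu_k(v),$$
so this pair is not wrong. Hence $H[Y]\cong Q_\ell$, which contradicts the heredity of $\mathcal D$.

In case (ii), at least one branch contains a marker. Name the leaves so that the branch of $v$ does. Since $Q_\ell\in\mathcal B_\ell$, we may take $\Gamma_1$ empty, and the same argument applies with $Y_1=\varnothing$. ■

To obtain exact asymptotics we assign a cost to every step $s=(\ell,\Phi)$. A nonempty set $\delta\subseteq\Phi$ is *free* if, for all contexts $\Gamma_0$ and $\Gamma_2$, flipping all pairs $\{u,v\}$ with $u\in\delta$ in the cograph
$$\Gamma_0\bigl[\Phi*_\ell\Gamma_2[v]\bigr]$$
produces a member of $\mathcal D$. Let $h(s)$ be the smallest size of a subset of $\Phi$ meeting all free sets, and define
$$\kappa_{\mathcal D}=\frac12\sum_{\ell\in\{0,1\}}\ \sum_\Phi h(\ell,\Phi)\,\frac{\rho^{|\Phi|}}{|\mathrm{Aut}\,\Phi|}.\tag{5}$$
The inner sum runs over isomorphism classes of nonempty cographs. Let $\kappa_K$ be the part of (5) with $|\Phi|\le K$, and put
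$$\Lambda_K(G)=\sum_{x\ne\mathrm{root},\ |\Phi_x|\le K}|X_x|\,h(s_x).$$
For a non-root node $x$ and a leaf $v\in X_x$, let $P(x,v)$ be the set of pairs $\{u,v\}$ with $u\in\Phi_x$.

*Lemma 6:* For every cograph $G$ and every $K\ge1$,
$$\nu_{\mathcal D}(G)\ge\Lambda_K(G)-K^2n.$$

*Proof:* For $v\in X_x$ we can write $G=\Gamma_0[\Phi_x*_{\ell_x}\Gamma_2[v]]$. Each free set therefore yields an alternative whose wrong pairs join $v$ to exactly that set. So every test contains at least $h(s_x)$ pairs from $P(x,v)$.

The sets $P(x,v)$ with $|\Phi_x|\le K<|X_x|$ are pairwise disjoint. Indeed, a pair $\{u,v\}\in P(x,v)$ lies in only one other set of the form $P(\cdot,\cdot)$, namely $P(y,u)$, where $y$ is the sibling of $x$ containing $u$. That set is excluded because $|X_y|\le|\Phi_x|\le K$.

Finally, each leaf lies in at most $K$ sets $X_x$ of size at most $K$. The omitted nodes thus contribute at most $K^2n$ to $\Lambda_K(G)$. ■

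Up to isomorphism, there are finitely many steps with $|\Phi|\le K$. Hence every sufficiently large $t$ has the following property: for each such step and each nonempty set $\delta$ that is not free, the condition defining freeness fails for some contexts of size at most $t$. We call such a $t$ *sufficient for $K$*.

*Lemma 7:* Let $k$ satisfy the hypothesis of Lemma 5(i) with $I=\{0,1\}$, and let $t$ be sufficient for $K$. If the cotree of $G$ has a $(k,r)$-anchor and a $(t,r)$-anchor, then
$$\nu_{\mathcal D}(G)\le\Lambda_K(G)+N_2(k,K)+KN_3(t)+Kb_tN_4(t)+O(n).$$
The implied constant depends only on $k$, $K$, $t$ and $r$.

*Proof:* Take the seeds $F_k$ and $F_t$ and all pairs counted by $N_2(k,K)$. For every non-root node $x$ with $|\Phi_x|\le K$, add:

1) all pairs inside $\Phi_x$;
2) all pairs joining $X_x$ to a fixed smallest subset of $\Phi_x$ that meets all free sets;
3) the set $P(x,v)$ for each $v\in X_x$ whose path to $x$ is $t$-plain;
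4) the set $P(x,v)$ for each $v$ in the body of a $t$-marker in the subtree of $x$.

The resulting set $F$ has the required size. Let $H\in\mathcal D$ have no wrong pairs in $F$. We first show that no set $P(x,v)$ with $|\Phi_x|\le K$ contains a wrong pair.

Suppose otherwise, and let $\delta\ne\varnothing$ consist of those $u\in\Phi_x$ for which $\{u,v\}$ is wrong. By 2), the set $\delta$ is not free. Let contexts $\Gamma_0$ and $\Gamma_2$ of size at most $t$ witness this. Wrong pairs avoid $R_t$, so the parent of $x$ lies in the subtree of the bottom node of the $(t,r)$-anchor. By 3), the lowest $t$-marker above $v$ exists and lies in the subtree of $x$. Lemma 1(i) now gives $Y_2\subseteq W_t(v)$ and $Y_0\subseteq R_t$ such that
$$G[Y]\cong\Gamma_0\bigl[\Phi_x*_{\ell_x}\Gamma_2[v]\bigr],\qquad Y=\{v\}\cup\Phi_x\cup Y_0\cup Y_2.$$
Every pair in $Y$ outside $P(x,v)$ belongs to $F_t$ or was added in 1) or 4). Thus $H[Y]$ arises from $G[Y]$ by flipping exactly the pairs between $v$ and $\delta$. By the choice of the contexts, $H[Y]\notin\mathcal D$, a contradiction.

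Every pair with a $k$-plain branch either lies in a set $P(x,v)$ with $|\Phi_x|\le K$ or is counted by $N_2(k,K)$. So none of these pairs is wrong, and Lemma 5(i) gives $H=G$. ■

*Theorem 2:* Let $\mathcal D$ be a hereditary class containing all cographs but neither $\mathcal A_0$ nor $\mathcal A_1$. Then $\kappa_{\mathcal D}<\infty$ and
$$\nu_{\mathcal D}(G_n)=\kappa_{\mathcal D}\,\Lambda(G_n)+o_p(n^{3/2}).$$

*Proof:* Fix $k$ as in Lemma 5(i) with $I=\{0,1\}$. That lemma, Lemmas 2 and 3, and Markov's inequality give $\nu_{\mathcal D}(G_n)=O_p(n^{3/2})$. Lemma 4 gives $\Lambda_K=\kappa_K\Lambda+o_p(n^{3/2})$, so by Lemma 6
$$\nu_{\mathcal D}(G_n)\ge\kappa_K\Lambda(G_n)-o_p(n^{3/2})$$
for every $K$. The limit in (3) is almost surely positive, so the nondecreasing sequence $\kappa_K$ is bounded. Its limit is $\kappa_{\mathcal D}$. Since $\Lambda=O_p(n^{3/2})$, letting $K\to\infty$ proves the lower bound.

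For the upper bound, fix $\varepsilon>0$ and choose the parameters in the following order. Take $K$ with $\eta_{k,K}<\varepsilon^2$. Take $t$ sufficient for $K$ and so large that $K\gamma b_t\rho^{b_t}<\varepsilon^2$, which is possible because $\rho<1$. Take $r$ so that each of the two anchors exists with probability at least $1-\varepsilon$ for large $n$.

By Lemma 3, for large $n$ each of $N_2(k,K)$ and $Kb_tN_4(t)$ exceeds $\varepsilon n^{3/2}$ with probability at most $\varepsilon$. Also, $N_3(t)=O_p(n)$. Lemmas 7 and 4 now show that, for large $n$,
$$\nu_{\mathcal D}(G_n)\le\kappa_{\mathcal D}\Lambda(G_n)+3\varepsilon n^{3/2}$$
with probability at least $1-5\varepsilon$. ■

*Proof of Theorem 1:* (a) The upper bound follows from Lemma 5(ii), Lemma 2 and the estimate $\mathbb EN_1(k)=O(n)$. If $|F|<n-1$, then $X$ splits into nonempty parts $A$ and $B$ with no pair of $F$ between them. The two distinct cographs $G[A]*_0G[B]$ and $G[A]*_1G[B]$ both agree with $G$ on $F$, so $F$ is not a test.

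(b) Suppose $\mathcal B_\ell\subseteq\mathcal D$. For the step $(\ell,\Phi)$ with $|\Phi|=1$, the set $\Phi$ is free. Hence $\kappa_{\mathcal D}\ge\rho/2>0$, and the claim follows from Theorem 2 and (3).

(c) If $\mathcal A_\ell\subseteq\mathcal D$, then flipping any single pair with label $\ell$ produces an alternative. Every test must contain all these pairs. This settles the case in which both inclusions hold. If only $\mathcal A_\ell$ is contained in $\mathcal D$, apply Lemma 5(i) with $I=\{1-\ell\}$. By Lemmas 2 and 3, $\nu_{\mathcal D}(G_n)$ exceeds the number of pairs with label $\ell$ by $O_p(n^{3/2})$. Since $G_n$ and its complement have the same distribution, the convergence of the edge density completes the proof. ■

*Remark 1:* Suppose $\mathcal D$ is given by a finite list of forbidden induced subgraphs. It contains one of our four classes iff no graph on the list belongs to that class. Membership is checked by trying all single flips, so the applicable case of Theorem 1 can be found in polynomial time.

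We finish with examples. The *bull* is a triangle with pendant vertices attached to two of its vertices. The *gem* is the join of $P_4$ and a single vertex.

*Corollary 1:* For a uniformly random labelled cograph $G_n$, the following hold.

1) With bull-free, gem-free or distance-hereditary alternatives, $\nu_{\mathcal D}(G_n)=O_p(n)$.
2) With $\{P_5,\overline{P_5}\}$-free alternatives, $n^{-3/2}\nu_{\mathcal D}(G_n)$ converges in distribution to $c\int_0^1\mathbf e(t)\,dt$, where $c=2\ln2\cdot\sqrt{2/\rho}\approx3.154$.
3) With $P_5$-free alternatives, $\nu_{\mathcal D}(G_n)=|E(G_n)|+O_p(n^{3/2})$.
4) With permutation graphs as alternatives, $\nu_{\mathcal D}(G_n)=\binom n2$.

*Proof:* 1) The bull and the complement of the gem each arise from a cograph by attaching a pendant vertex, so they lie in $\mathcal B_0$. The gem lies in $\mathcal B_0$ as well, as one sees by deleting an end edge of its $P_4$. The bull is self-complementary. Thus both the bull and the gem lie in $\mathcal B_0\cap\mathcal B_1$. Distance-hereditary graphs include all cographs and are gem-free.

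2) The path $P_5$ lies in $\mathcal A_0$, so $\mathcal D$ contains neither $\mathcal A_0$ nor $\mathcal A_1$. We claim that the free sets of a step $(0,\Phi)$ are exactly the nonempty unions of components of $\Phi$.

If $\delta$ splits a component, there is an edge $\{u,u'\}$ with $u\in\delta$ and $u'\notin\delta$. Take $\Gamma_2[v]$ to be a path $v,a,b$. After the flips, $u',u,v,a,b$ is an induced $P_5$, so $\delta$ is not free.

Now let $\delta$ be a union of components. The flipped graph is obtained by attaching a pendant vertex $u$ to $v$ in $\Gamma_2[v]$, substituting $\Phi[\delta]$ for $u$, and substituting the result for a vertex of a cograph. The graphs $P_5$ and $\overline{P_5}$ have no nontrivial modules, so $\mathcal D$ is closed under substitution. It remains to consider a cograph with an added pendant vertex $u$. A forbidden subgraph in it would have to contain $u$. But $\overline{P_5}$ has minimum degree 2, and removing an end of $P_5$ leaves a $P_4$. This proves the claim.

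So $h(0,\Phi)$ is the number of components of $\Phi$. Cographs with a marked component have generating function $Le^L$, and $\mathcal D$ is closed under complementation. Hence $\kappa_{\mathcal D}=L(\rho)e^{L(\rho)}=2\ln2$. Apply Theorem 2 and (3).

3) An edge whose addition turns the path $a,b,c,d,e$ into a cograph must lie inside both $\{a,b,c,d\}$ and $\{b,c,d,e\}$. It must therefore be $\{b,d\}$, which creates the induced path $a,b,d,e$. So $P_5\in\mathcal A_0\setminus\mathcal A_1$, and the proof of Theorem 1(c) applies with $\ell=1$.

4) Order the leaves according to a plane drawing of the cotree. Obtain a second order by reversing the sequence of children at every node labelled 1. The edges of $G$ are exactly the pairs on which the two orders disagree. The drawing can be chosen to make any two given leaves consecutive in the first order, and exchanging them there flips that pair alone. Hence permutation graphs include $\mathcal A_0\cup\mathcal A_1$. ■

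*Remark 2:* In Theorem 1(a), the bound $O_p(n)$ cannot in general be replaced by a bound $cn$ valid for almost all cographs. Adding a bridge to a cograph creates no gem. So with gem-free alternatives, a test contains all pairs joining different components. By the calculation in Lemma 2 with $j=1$, for every fixed $m$ the graph $G_n$ is a disjoint union of parts of sizes $m$ and $n-m$ with probability bounded away from zero. In that event $\nu_{\mathcal D}(G_n)\ge m(n-m)$.

## V. Discussion

We have shown that $\mathcal B_0$ and $\mathcal B_1$ are the only minimal obstacles to extending the $O(n\log n)$ bound of [15] to hereditary classes of alternatives. Likewise, $\mathcal A_0$ and $\mathcal A_1$ are the only minimal obstacles to a subquadratic bound.

The three exponents reflect the shape of a random cotree. It has about $n$ pairs of leaves with two short branches, about $n^{3/2}$ pairs with one short branch, and about $n^2$ pairs with none. A long branch contains every small context. A hereditary class that forbids one flip of a given kind therefore forbids that kind of flip almost everywhere, which leaves no room for intermediate orders.

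Two questions remain open. First, in case (a) we obtained only the order of growth, and we do not know whether $\nu_{\mathcal D}(G_n)/n$ converges in distribution for every such class. Second, our lower bounds concern tests made of vertex pairs. They do not carry over to read-once functions, whose test vectors may involve many variables at once. It would be interesting to find the corresponding obstacles for those functions when the alternatives form an arbitrary class closed under substitution of constants.
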